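# Two-Stage Residual Inclusion without a First-Stage Model: Root-n Inference and Minimax Rates for Survival Data and Competing Risks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two-stage residual inclusion (2SRI) is a standard way to use an instrumental variable under the additive hazards model, particularly for binary exposures. Ying, Xu and Murphy proved that the 2SRI estimator is asymptotically normal when the mean exposure follows a correctly specified generalized linear model. We remove this assumption. Suppose that censoring is unrelated to the exposure given the instrument and covariates, or that it follows a regular model such as the Cox model. We then obtain a root-$n$ asymptotically normal estimator of the causal effect, with a closed-form variance estimate, for an arbitrary first stage that is neither modeled nor estimated. Under general conditionally independent censoring, the same conclusion holds if the first stage and the censoring hazard are estimated consistently and the product of their errors is $o_p(n^{-1/2})$. This threshold is sharp: with errors $n^{-a}$ and $n^{-b}$, $a>0$, the minimax rate is $n^{-\min\{1/2,(1+a+b)/3\}}$. The normal limits extend to competing risks.

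***Keywords:*** Additive hazards model; Control function; Instrumental variable; Minimax rate; Model misspecification.

## 1 Introduction

When treatment is not randomized, a comparison of survival between treatment groups may be distorted by prognostic factors that were never recorded. An instrumental variable (IV) can correct for this. It must predict the exposure, affect survival only through the exposure, and share no causes with the unrecorded factors.

Most IV methods for the additive hazards model begin by regressing the exposure on the instrument and the observed confounders. Predictor substitution carries the fitted value into a second-stage hazard regression, and residual inclusion (2SRI) carries the residual. Tchetgen Tchetgen et al. [1] justified both approaches. Large sample theory for predictor substitution is due to Li et al. [2] and, for competing risks, to Zheng et al. [3]. For 2SRI, Jiang et al. [4] treated a linear first stage, and Brueckner et al. [5] allowed time-varying coefficients. Ying, Xu and Murphy [6, Theorems 2 and 5] proved asymptotic normality with a generalized linear model (GLM) in the first stage, for both survival data and competing risks.

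These 2SRI results need the first-stage model to be correct, since the hazard depends on the true residual. In linear IV regression, by contrast, the first stage may be wrong. General methods based on orthogonal moments allow flexible nuisance estimates, but typically ask for errors of order $o(n^{-1/4})$ [7], or for another polynomial rate under higher-order orthogonality [8, 9].

The closest methods that avoid an exposure model are those of Martinussen et al. [10] and Martinussen and Vansteelandt [11]. They weight the risk set by an exponential function of the exposure whose coefficient is the causal effect. They require the exposure-free survival time to be independent of the instrument given the covariates. In the 2SRI model this generally fails for a binary exposure, and the estimating equation of [10] is then biased (Remark 2).

We show that the 2SRI model itself permits root-$n$ inference without a first stage. Exponential weighting with a different coefficient restores the baseline conditional distribution of the exposure among survivors. This fact underlies the doubly robust scores of Dukes et al. [12] and Hou et al. [13], who assume no unmeasured confounding. We use it to eliminate the residual from the estimating equation. The coefficient is unknown and need not be identified by that equation, so we construct an estimator that is asymptotically normal whether or not it is identified. We also determine how accurate a first stage must be when censoring depends on the exposure in an unknown way.

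Section 2 treats survival data and Section 3 treats competing risks. Section 4 discusses the scope of the results. Regularity conditions and proofs are in the Appendix.

## 2 Additive hazards model for survival data

Let $T$ and $C$ be the failure and censoring times, $T^*=\min(T,C)$ and $\delta=1\{T\le C\}$. Let $X_e$ be the exposure, $X_I$ the instrument and $X_o$ the observed confounders. Write
$$W=(X_I,X_o^\top)^\top,\qquad V=(X_e,W^\top)^\top,\qquad D=(X_e,X_o^\top)^\top\in\mathbb R^p .$$
The observations $O_i=(T_i^*,\delta_i,V_i)$, $i=1,\dots,n$, are independent and identically distributed (i.i.d.), and the study period is $[0,1]$. We assume that $T$ and $C$ are independent given $V$. Put $N(t)=1\{T^*\le t,\delta=1\}$, $N^c(t)=1\{T^*\le t,\delta=0\}$ and $Y(t)=1\{T^*\ge t\}$. Also put $S(t|V)=P(T>t|V)$ and $G(t|V)=P(C\ge t|V)$.

Let $\mu(W)=E(X_e|W)$, $\Delta=X_e-\mu(W)$ and $\beta=(\beta_e,\beta_o^\top)^\top$. The model of [1, 6] is
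$$\lambda(t|V,X_u)=\lambda_0(t)+\beta^\top D+X_u,\tag{1}$$
$$X_u=\rho_0\Delta+\epsilon,\tag{2}$$
where $X_u$ is unobserved and $\epsilon$ is independent of $V$. The causal effect is $\beta_e$. Integrating out $\epsilon$ changes only the baseline hazard [6, Proposition 2], so
$$\lambda(t|V)=\bar\lambda_0(t)+\beta^\top D+\rho_0\Delta.\tag{3}$$
The theorems of [6] assume in addition that, for a known link $g$,
$$g\{\mu(W)\}=\alpha_c+\alpha_IX_I+\alpha_o^\top X_o.\tag{4}$$
We assume (3) and leave $\mu$ arbitrary.

Let $\theta_0=\beta_e+\rho_0$ and $\Lambda_0(t)=\int_0^t\bar\lambda_0(u)du$. By (3),
$$e^{\theta_0X_et}S(t|V)=\exp\{-\Lambda_0(t)-t\beta_o^\top X_o+t\rho_0\mu(W)\},\tag{5}$$
which is a function of $t$ and $W$ only. Suppose for now that
$$C\text{ is independent of }(T,X_e)\text{ given }W.\tag{6}$$
This allows censoring to depend on the instrument and the covariates in any way. Since $E(\Delta|W)=0$, (5) gives
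$$E\big[e^{\theta_0X_et}\{dN(t)-Y(t)(\bar\lambda_0(t)+\beta^\top D)dt\}\,\big|\,W\big]=\rho_0E\{e^{\theta_0X_et}Y(t)\Delta\,|\,W\}dt=0.\tag{7}$$
The estimating function on the left does not involve $\mu$.

To use (7), choose a bounded function $Q=Q(W)$ with values in a separable Hilbert space $\mathcal Q$. The simplest choice is $Q=W$. Comparing pairs of subjects removes $\bar\lambda_0$, so define
$$K_{ij,\theta}(t)=(Q_i-Q_j)\int_0^te^{\theta(X_{ei}+X_{ej})u}\,Y_j(u)\,\big(dN_i(u),\;Y_i(u)D_i^\top du\big).\tag{8}$$
This is a row of $p+1$ elements of $\mathcal H=L^2([0,1];\mathcal Q)$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $\mathcal H$. Let
$$\hat\chi_{i,\theta}=\frac1{n-1}\sum_{j\ne i}(K_{ij,\theta}+K_{ji,\theta}),\qquad(\hat A_\theta,\hat B_\theta)=\frac1{2n}\sum_{i=1}^n\hat\chi_{i,\theta},\tag{9}$$
where $\hat A_\theta\in\mathcal H$ and $\hat B_\theta$ is a linear map from $\mathbb R^p$ to $\mathcal H$. For an injective map $B$ write $B^+=(B^*B)^{-1}B^*$. Least squares at a fixed $\theta$ gives the coefficient and residual
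$$\hat\beta_\theta=\hat B_\theta^+\hat A_\theta,\qquad\hat R_\theta=\hat A_\theta-\hat B_\theta\hat\beta_\theta .$$

Standard method of moments theory does not apply to $(\beta,\theta)$. If $\rho_0=0$, for example, (7) holds with any $\theta$ in place of $\theta_0$. Instead, let $\Theta$ be a compact interval containing $\theta_0$, and set
$$\hat\theta=\operatorname*{arg\,min}_{\theta\in\Theta}\Big\{\|\hat R_\theta\|+\frac{\log n}{\sqrt n}\,\theta\Big\},\qquad\hat\theta'=\hat\theta+\frac1{\log n},\tag{10}$$
taking the smallest minimizer. The penalty selects one population solution when there are several. The second point $\hat\theta'$ is used to estimate the direction in which an error in $\theta$ moves the moments. We remove that direction with the linear map
$$\hat Lf=\hat B^+_{\hat\theta}f-(\hat\beta_{\hat\theta'}-\hat\beta_{\hat\theta})\,\frac{\langle\hat R_{\hat\theta'}-\hat R_{\hat\theta},\;f-\hat B_{\hat\theta}\hat B_{\hat\theta}^+f\rangle}{\|\hat R_{\hat\theta'}-\hat R_{\hat\theta}\|^2+n^{-1/2}},\qquad f\in\mathcal H.\tag{11}$$
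The estimator and its variance estimate are
$$\hat\beta=\hat L\hat A_{\hat\theta},\qquad\hat\Sigma=\frac1n\sum_{i=1}^n\big\{\hat L\,\hat\chi_{i,\hat\theta}\,(1,-\hat\beta^\top)^\top\big\}^{\otimes2}.\tag{12}$$
Estimators may be defined arbitrarily when a required inverse does not exist. The probability of this tends to zero.

In the following theorem, Condition 1 consists of boundedness and positivity requirements, and Condition 2 says that the instrument is relevant. Neither restricts the form or smoothness of $\mu$.

**Theorem 1.** *Under (3), (6) and Conditions 1 and 2 in the Appendix, $\hat\beta$ is consistent and*
$$\sqrt n(\hat\beta-\beta)\to N(0,\Sigma)$$
*in distribution. The matrix $\Sigma$ is positive definite, and $\hat\Sigma\to\Sigma$ in probability.*

*Remark 1.* For $Q=W$, Condition 2 is the usual rank condition of linear IV regression. Following the idea of using a continuum of instruments [14], one may instead take Gaussian kernel features, with $\langle Q_i,Q_j\rangle_{\mathcal Q}=\exp(-|W_i-W_j|^2)$. Only these inner products enter (12). Condition 2 then holds whenever $\beta$ is identified in (3); see Lemma 4.

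*Remark 2.* The model description in [6] also takes $X_u$ to be independent of $W$, although the proofs there do not use this. We do not impose it, because it excludes the confounded binary case. Indeed, together with (2) and $\rho_0\ne0$, it makes all conditional moments of $\Delta$ constant, as one sees from characteristic functions near zero. For a binary exposure the second and third moments are $\mu(1-\mu)$ and $\mu(1-\mu)(1-2\mu)$. Hence either $\Delta=0$ or $\mu$ is constant.

This also explains the difference from [10]. Under (3), without covariates or censoring, their estimating function integrated over $[0,t]$ has mean
$$-e^{-\Lambda_0(t)}\operatorname{Cov}(X_I,e^{-t\rho_0\Delta})=-\tfrac12e^{-\Lambda_0(t)}\rho_0^2t^2\operatorname{Cov}(X_I,\Delta^2)+O(t^3),$$
which is generally nonzero. In the other direction, Theorem 1 remains true with $\theta_0=\beta_e$ if (2) and (3) are dropped and $X_u$ in (1) is bounded and independent of $W$; see the paragraph after Lemma 3. The analyst therefore need not know which of the two assumptions on $X_u$ holds.

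We now drop (6), and let $C$ have an unknown hazard $\lambda_c(t|V)$. Split the sample into two halves. For the subjects in each half, estimate the nuisance functions from the other half, divided into two equal parts:

- The first part gives estimates $\tilde\mu$ and $\tilde\lambda_c\ge0$, by any method.
- The second part gives the ordinary 2SRI fit with residual $X_e-\tilde\mu(W)$, and its fitted survival function $\tilde S$; see (22).

With $\tilde F_1=1-\tilde S$ and $\tilde G(t|V)=\exp\{-\int_0^t\tilde\lambda_c(u|V)du\}$, form the augmented inverse weighted process [15, 16]
$$\tilde N(t)=\frac{N(t)}{\tilde G(T^*\wedge1|V)}+\int_0^t\frac{\tilde F_1(t|V)-\tilde F_1(u|V)}{\tilde S(u|V)\tilde G(u|V)}\{dN^c(u)-Y(u)\tilde\lambda_c(u|V)du\}.\tag{13}$$
In (8), replace $N_i(u)$ and $Y_i(u)$ by $\tilde N_i(u)$ and $1-\tilde N_i(u-)$ for every subject. In $\hat\chi_{i,\theta}$, average only over the subjects $j$ in the same half as $i$. The remaining steps are unchanged. Define the errors
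$$r_n=\|\tilde\mu-\mu\|_2,\qquad s_n=\Big\|\int_0^1|\tilde\lambda_c-\lambda_c|(t|\cdot)\,dt\Big\|_2,$$
where $\|\cdot\|_2$ is the $L^2$ norm under the law of $V$.

**Theorem 2.** *Assume (3), Conditions 1–3 and $\operatorname{Var}(\Delta)>0$. Suppose that, in each half, $|\tilde\mu|$ and $\int_0^1\tilde\lambda_c\,dt$ are bounded by a constant with probability tending to one, and that*
$$r_n=o_p(1),\qquad s_n=o_p(1),\qquad r_ns_n=o_p(n^{-1/2}).$$
*Then the conclusions of Theorem 1 hold for the estimator based on (13).*

*Remark 3.* No condition such as $r_n=o_p(n^{-1/4})$ is needed. If the GLM (4) holds, as in [6], then $r_n=O_p(n^{-1/2})$ and consistency of $\tilde\lambda_c$ suffices. When $\lambda_c$ has a known bound, a histogram estimator is consistent with no further assumption (Lemma 8).

Theorem 1 uses no first stage, whereas Theorem 2 trades its accuracy against that of the censoring estimate. The next theorem shows that this trade is unavoidable, and gives the optimal rate on both sides of the threshold. We use the structure-agnostic formulation of Balakrishnan et al. [17], in which $\tilde\mu$ and $\tilde\lambda_c\ge0$ are given functions, bounded by a constant $c_0$.

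Let $X_I$ be scalar and $Z=(D^\top,\Delta)^\top$. For $a,b\ge0$, let $\mathcal P_n(a,b)$ be the set of laws that satisfy (3), have $T$ and $C$ independent given $V$, and meet the following requirements:

- $G(t|V)=\exp\{-\int_0^t\lambda_c(u|V)du\}$ for $t\le1$.
- $|V|$, $|\beta|$, $|\rho_0|$, $|\bar\lambda_0|$ and $\lambda_c$ are at most $c_0$.
- The singular values of $\operatorname{Cov}(W,D)$ and $\operatorname{Cov}(Z)$ are at least $1/c_0$.
- $\|\tilde\mu-\mu\|_\infty\le n^{-a}$ and $\|\tilde\lambda_c-\lambda_c\|_\infty\le n^{-b}$.

**Theorem 3.** *Let $\varepsilon_n=n^{-\min\{1/2,\,(1+a+b)/3\}}$.*

*(i) If $a>0$ or $b<1/2$, the estimator $\check\beta$ in (23) satisfies*
$$\lim_{x\to\infty}\limsup_{n\to\infty}\sup_{P\in\mathcal P_n(a,b)}P(|\check\beta-\beta|>x\varepsilon_n)=0.$$

*(ii) Let $p\ge2$ and let $c_0$ be sufficiently large. There are functions $\tilde\mu$ and $\tilde\lambda_c$ such that, for all $a,b\ge0$ and $n\ge3$, every estimator $\bar\beta_e$ satisfies*
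$$\sup_{P\in\mathcal P_n(a,b)}P(|\bar\beta_e-\beta_e|\ge\varepsilon_n/384)\ge1/4.$$
*This holds even if the exposure and the instrument are restricted to be binary.*

*Remark 4.* For $a>0$, uniform root-$n$ estimation is therefore possible exactly when $a+b\ge1/2$. Below this threshold the optimal rate is strictly faster than the product $n^{-a-b}$ familiar from doubly robust estimation. With no consistent estimate of either nuisance function ($a=b=0$), it is $n^{-1/3}$.

## 3 Competing risks

Let $J$ be the cause of failure, with $J=1$ the cause of interest. The observation $O_i$ now includes $\delta_iJ_i$, and $N(t)=1\{T^*\le t,\delta J=1\}$. Let $F_1(t|V)=P(T\le t,J=1|V)$. The model of [6] for the subdistribution hazard is
$$\lambda_1(t|V)=-\frac{d}{dt}\log\{1-F_1(t|V)\}=\bar\lambda_{10}(t)+\beta^\top D+\rho_0\Delta.\tag{14}$$
Theorem 5 of [6] requires the GLM (4) and marginally independent censoring. We leave $\mu$ arbitrary and assume that $C$ is independent of $(T,J)$ given $V$.

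Identity (5) holds with $1-F_1$ in place of $S$. Given an estimate $\hat G$ from a censoring model, we use the weighted process of Scheike et al. [18],
$$\hat N_i(t)=N_i(t)/\hat G(T_i^*\wedge1|V_i).$$
Put $\hat N_i(u)$ and $1-\hat N_i(u-)$ in place of $N_i(u)$ and $Y_i(u)$ in (8), and compute $\hat\beta$ from (9)–(12). No sample splitting is needed.

The variance estimate must account for $\hat G$. Let $\hat\xi_l(t,v)$ be the estimated influence of subject $l$ on $-\log\hat G(t|v)$, as specified in Condition 5. Let $\hat\chi_i^0$ be $\hat\chi_i$ recomputed with $\hat N_i\equiv0$. In $\hat\Sigma$, replace $\hat\chi_l$ by
$$\hat\chi_l+\frac1n\sum_{i=1}^n\hat\xi_l(T_i^*\wedge1,V_i)(\hat\chi_i-\hat\chi_i^0).\tag{15}$$

**Theorem 4.** *Under (14) and Conditions 1–3 and 5, $\hat\beta$ is consistent and $\sqrt n(\hat\beta-\beta)$ is asymptotically normal with mean zero. Its asymptotic covariance matrix is positive definite, and is consistently estimated by $\hat\Sigma$ with the modification (15).*

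*Remark 5.* Condition 5 holds for the Kaplan–Meier estimator when $C$ is independent of $(T,J,V)$. In the setting of [6, Theorem 5], assumption (4) can thus be dropped with nothing assumed about $\mu$ in its place. Condition 5 also covers a correct Cox model for censoring given $V$. Taking $J\equiv1$ gives the corresponding result for survival data.

A censoring model can also be avoided. Split the sample in half as before, and use (13) with any estimates $\tilde F_1$, $\tilde S$ and $\tilde\lambda_c$ from the other half. Here $\tilde S$ estimates all-cause survival.

**Theorem 5.** *Under (14) and Conditions 1–4, the conclusions of Theorem 1 hold for this estimator.*

## 4 Discussion

We have shown that root-$n$ inference on the causal effect in the 2SRI model does not require a first-stage model. A first-stage estimate is needed only to compensate for unknown dependence of censoring on the exposure, and Theorem 3 quantifies that need.

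The normal limits hold at each fixed law, as do those in [6]. We do not claim that they are uniform near laws where the identification of $\theta$ changes, or that $\hat\beta$ is efficient. When (4) is correct, the estimator of [6] may have smaller variance. It also estimates $\rho_0$ and gives individual predictions, which $\hat\beta$ does not, and for survival data it does not need Condition 3.

Theorem 3 is uniform, but its estimator uses the exponents $a$ and $b$. Its upper bound leaves out the case $a=0$, $b\ge1/2$. Finally, the results here are asymptotic, and we have not studied finite sample performance or the choice of the sequences in (10) and (11).

## 5 Appendix

### 5.1 Preparations

To treat both settings together, take $J\equiv1$ and $F_1=1-S$ for survival data. For competing risks, write $\lambda$ and $\bar\lambda_0$ for $\lambda_1$ and $\bar\lambda_{10}$. The symbol $\lesssim$ denotes an inequality up to a constant that depends only on the assumed bounds.

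**Condition 1.** $V$ is bounded, $\int_0^1|\bar\lambda_0(t)|dt<\infty$, $\lambda(t|V)>0$ on $[0,1]$, $P(C>0)=1$, and $\theta_0\in\Theta$.

**Condition 2.** $Q$ is bounded, and $\Gamma=E\{Q(D-ED)^\top\}$ is an injective map from $\mathbb R^p$ to $\mathcal Q$.

Let $\Theta'=\Theta+[0,1]$. Let $\mathcal W$ be the Sobolev space of maps $\theta\mapsto f_\theta$ from $\Theta'$ to $\mathcal H^{p+1}$, with squared norm $\int_{\Theta'}(\|f_\theta\|^2+\|\partial_\theta f_\theta\|^2)d\theta$. It is a separable Hilbert space, and
$$\sup_\theta\|f_\theta\|\lesssim\|f\|_{\mathcal W},\qquad\|f_\theta-f_{\theta'}\|\le|\theta-\theta'|^{1/2}\|f\|_{\mathcal W}.\tag{16}$$

**Lemma 1.** *Let $K(O_1,\dots,O_m)$ take values in a separable Hilbert space, with $m$ fixed and $E\|K\|^2=\sigma^2<\infty$. Let $U_n$ be its average over ordered tuples of distinct observations, and let $\phi(o)=\sum_{l=1}^m\{E(K|O_l=o)-EK\}$. Then*
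$$E\|U_n-EK\|^2\lesssim\frac{\sigma^2}n,\qquad E\Big\|U_n-EK-\frac1n\sum_{i=1}^n\phi(O_i)\Big\|^2\lesssim\frac{\sigma^2}{n^2}.$$

*Proof.* Apply Hoeffding's variance formula [19] to each coordinate of the symmetrized kernel in an orthonormal basis, and sum. ∎

For right-continuous functions $f_1,f_2$ that vanish at zero, let $K[f_1,f_2]$ be the kernel (8) for the pair $(1,2)$, with $N_i(u)=f_i(u)$ and $Y_i(u)=1-f_i(u-)$. It is affine in each argument.

**Lemma 2.** *Over functions with total variation at most a fixed constant, $\|K[f_1,f_2]\|_{\mathcal W}\lesssim1$ and*
$$\|K[f_1,f_2]-K[\bar f_1,\bar f_2]\|_{\mathcal W}\lesssim\|f_1-\bar f_1\|_\infty+\|f_2-\bar f_2\|_\infty.$$

*Proof.* The bounds are immediate except for terms of the form $\int_{(0,t]}f(u-)\,d(f_1-\bar f_1)(u)$. For both $K$ and $\partial_\theta K$, the function $f$ is bounded and has bounded variation, uniformly in $\theta$. Integration by parts bounds such a term by a constant times $\|f_1-\bar f_1\|_\infty$. ∎

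We next describe the population moments. Let $y(t,V)=\{1-F_1(t|V)\}w(t,W)$, where $w(t,W)=P(C\ge t|W)$ for Theorem 1 and $w=1$ for Theorems 2, 4 and 5. Put $y_{i,\theta}(u)=e^{\theta X_{ei}u}y(u,V_i)$ and
$$(A_\theta,B_\theta)(t)=\int_0^tE\big[(Q_1-Q_2)\,y_{1,\theta}(u)\,y_{2,\theta}(u)\,\big(\lambda(u|V_1),\;D_1^\top\big)\big]du.$$
Let $g_\theta=A_\theta-B_\theta\beta$. Let $\mathcal N\subset\mathcal H$ be the linear space of continuous functions $f$ with $f(t)/t\to0$ as $t\downarrow0$.

**Lemma 3.** *Under (3) or (14) and Conditions 1 and 2:*

*(a) $A_\theta$ and $B_\theta$ are analytic in $\theta\in\mathbb R$, and $g_{\theta_0}=0$.*

*(b) $\partial_\theta^kg_\theta\in\mathcal N$ for every $\theta$ and every $k\ge0$.*

*(c) $B_\theta x\in\mathcal N$ only if $x=0$.*

*Proof.* Since $X_e$ is bounded, expanding the exponentials gives power series in $\theta$ that converge in $\mathcal H$ for all $\theta$. The term containing $\bar\lambda_0$ changes sign when subjects 1 and 2 are exchanged, so it has mean zero. Hence
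$$g_\theta(t)=\rho_0\int_0^tE\{(Q_1-Q_2)\,y_{1,\theta}(u)\,y_{2,\theta}(u)\,\Delta_1\}du.\tag{17}$$
By (5), $y_{i,\theta_0}(u)$ is a function of $W_i$. Conditioning on $(W_1,W_2)$ gives $g_{\theta_0}=0$.

As $u\downarrow0$, $y_{i,\theta}(u)\to1$ boundedly. The integrand in (17) therefore tends to $E\{(Q_1-Q_2)\Delta_1\}=0$. Each derivative in $\theta$ inserts a factor $(X_{e1}+X_{e2})u$, which proves (b). In the same way, $B_\theta(t)x/t\to\Gamma x$, and Condition 2 gives (c). ∎

Lemma 3 also holds under the alternative assumption in Remark 2. In (17), replace $y_{i,\theta}(u)$ by $c(u,W_i)e^{(\theta-\beta_e)X_{ei}u-X_{ui}u}$, where $c(u,W)=w(u,W)\exp(-\int_0^u\lambda_0-u\beta_o^\top X_o)$, and replace $\rho_0\Delta_1$ by $X_{u1}$. At $\theta=\beta_e$, independence makes the integrand a multiple of $E\{(Q_1-Q_2)c(u,W_1)c(u,W_2)\}=0$. For any $\theta$, its limit at $u=0$ is $\operatorname{Cov}(Q,X_u)=0$. The rest of the proof of Theorem 1 is unchanged.

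**Lemma 4.** *For Gaussian kernel features, Condition 2 fails only if $\beta$ is not identified.*

*Proof.* Suppose that $\Gamma x=0$ with $x=(x_e,x_o^\top)^\top\ne0$. The finite signed measure $E\{x^\top(D-ED)|W\}\,dP_W$ then has zero convolution with a Gaussian density. By Fourier transformation it is zero, so $x_e\mu(W)+x_o^\top X_o$ is constant. Replacing $(\beta,\rho_0)$ by $(\beta+x,\rho_0-x_e)$ changes the hazard by this constant, which can be absorbed in $\bar\lambda_0$. ∎

The next proposition is the main step in all four normal limits.

**Proposition 1.** *Assume the conclusions of Lemma 3. Let $\chi_i$ be i.i.d. bounded elements of $\mathcal W$ with mean $2(A,B)$. Suppose that*
$$\Big\|(\hat A,\hat B)-(A,B)-\frac1n\sum_{i=1}^n(\chi_i-E\chi_i)\Big\|_{\mathcal W}=o_p(n^{-1/2}),\qquad\frac1n\sum_{i=1}^n\|\hat\chi_i-\chi_i\|_{\mathcal W}^2=o_p(1),\tag{18}$$
*where the $\hat\chi_i$ are the quantities used in $\hat\Sigma$. Then there are $\theta_*\in\Theta$ and a bounded linear map $L:\mathcal H\to\mathbb R^p$, determined by $(A,B)$ and $\Theta$, such that $g_{\theta_*}=0$, $LB_{\theta_*}=I$ and*
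$$\hat\beta-\beta=\frac1n\sum_{i=1}^n\psi_i+o_p(n^{-1/2}),\qquad\psi_i=L\chi_{i,\theta_*}(1,-\beta^\top)^\top.$$
*Moreover, with $\Sigma=E\psi_1^{\otimes2}$, we have $\sqrt n(\hat\beta-\beta)\to N(0,\Sigma)$ in distribution and $\hat\Sigma\to\Sigma$ in probability.*

*Proof.* By Lemma 3(c), each $B_\theta$ is injective. By continuity, the eigenvalues of $B_\theta^*B_\theta$ are bounded away from zero on $\Theta'$. Put
$$\Pi_\theta=I-B_\theta B_\theta^+,\qquad\beta_\theta=B_\theta^+A_\theta=\beta+B_\theta^+g_\theta,\qquad R_\theta=\Pi_\theta A_\theta=\Pi_\theta g_\theta.$$
By (18), $\|(\hat A,\hat B)-(A,B)\|_{\mathcal W}=O_p(n^{-1/2})$. Hence (16) gives
$$e_n:=\sup_{\theta\in\Theta'}\big\{\|\hat B_\theta^+-B_\theta^+\|+|\hat\beta_\theta-\beta_\theta|+\|\hat R_\theta-R_\theta\|\big\}=O_p(n^{-1/2}).$$
Lemma 3(c) also shows that
$$f\in\mathcal N\ \text{ and }\ \Pi_\theta f=0\quad\Longrightarrow\quad f=0.\tag{19}$$
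In particular, $R_\theta=0$ if and only if $g_\theta=0$. Let $\theta_*$ be the smallest such point of $\Theta$. It exists because $g$ is continuous and $g_{\theta_0}=0$.

*Convergence of $\hat\theta$.* Write $\hat\nu=\hat\theta-\theta_*$ and $\kappa_n=n^{-1/2}\log n$. Comparing the criterion in (10) at $\hat\theta$ and $\theta_*$ gives
$$\|R_{\hat\theta}\|\le2e_n-\kappa_n\hat\nu.\tag{20}$$
Thus $\hat\nu\le2e_n/\kappa_n=o_p(1)$ and $\|R_{\hat\theta}\|=O_p(\kappa_n)$. For each $c>0$, $\|R_\theta\|$ is bounded away from zero on $\Theta\cap(-\infty,\theta_*-c]$. It follows that $\hat\nu=o_p(1)$.

We claim that, for a suitable $L$ with $LB_{\theta_*}=I$,
$$\|\hat L-L\|=o_p(1),\qquad\hat Lg_{\hat\theta}=o_p(n^{-1/2}).\tag{21}$$

*Case 1: $g$ vanishes identically.* Then $\beta_\theta=\beta$ and $R_\theta=0$ for all $\theta$. Both $\hat\beta_{\hat\theta'}-\hat\beta_{\hat\theta}$ and $\hat R_{\hat\theta'}-\hat R_{\hat\theta}$ are $O_p(n^{-1/2})$. The second term of (11) therefore has operator norm $O_p(n^{-1}/n^{-1/2})=o_p(1)$, and (21) holds with $L=B_{\theta_*}^+$.

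*Case 2: $g$ does not vanish identically.* By analyticity there are an integer $k\ge1$ and $\varphi\ne0$ such that
$$g_{\theta_*+\nu}=\nu^k\varphi+O(|\nu|^{k+1}).$$
Lemma 3(b) gives $\varphi\in\mathcal N$, so $\Pi_{\theta_*}\varphi\ne0$ by (19). Also,
$$R_{\theta_*+\nu}=\nu^k\Pi_{\theta_*}\varphi+O(|\nu|^{k+1}),\qquad\beta_{\theta_*+\nu}-\beta=\nu^kB_{\theta_*}^+\varphi+O(|\nu|^{k+1}).$$
By (20), $|\hat\nu|^k=O_p(n^{-1/2}+\kappa_n|\hat\nu|)$. This first gives $\hat\nu=O_p(\kappa_n^{1/k})$. Hence $\kappa_n\hat\nu=o_p(n^{-1/2})$, and so
$$|\hat\nu|^k=O_p(n^{-1/2}).$$
This is the rate familiar from models with singular information [20].

In particular $\hat\nu\log n=o_p(1)$, and $e_n(\log n)^k=o_p(1)$. The expansions above therefore give, in probability,
$$(\log n)^k(\hat R_{\hat\theta'}-\hat R_{\hat\theta})\to\Pi_{\theta_*}\varphi,\qquad(\log n)^k(\hat\beta_{\hat\theta'}-\hat\beta_{\hat\theta})\to B_{\theta_*}^+\varphi.$$
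Since $n^{-1/2}(\log n)^{2k}\to0$, the map $\hat L$ converges in probability, in operator norm, to
$$Lf=B_{\theta_*}^+f-B_{\theta_*}^+\varphi\,\frac{\langle\Pi_{\theta_*}\varphi,f\rangle}{\|\Pi_{\theta_*}\varphi\|^2}.$$
This map satisfies $LB_{\theta_*}=I$ and $L\varphi=0$. Consequently $\hat Lg_{\hat\theta}=\hat\nu^k\{L\varphi+o_p(1)\}=o_p(n^{-1/2})$, which proves (21).

*The expansion.* Let $\hat g_\theta=\hat A_\theta-\hat B_\theta\beta$. By (11), $\hat L\hat B_{\hat\theta}=I$. Using (16) and (21),
$$\hat\beta-\beta=\hat Lg_{\hat\theta}+\hat L(\hat g-g)_{\hat\theta}=L(\hat g-g)_{\theta_*}+o_p(n^{-1/2}).$$
The stated expansion follows from (18) and $E\psi_1=2Lg_{\theta_*}=0$. The central limit theorem gives the normal limit.

Finally, (16), (18) and the convergence of $\hat\theta$, $\hat L$ and $\hat\beta$ give
$$\frac1n\sum_{i=1}^n\big|\hat L\hat\chi_{i,\hat\theta}(1,-\hat\beta^\top)^\top-\psi_i\big|^2=o_p(1).$$
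The law of large numbers then gives $\hat\Sigma\to\Sigma$. ∎

**Lemma 5.** *Let $\chi_1$ be the conditional expectation of $K_{12}+K_{21}$ given subject 1. Suppose that the kernel is built either from the observed $(N,Y)$ in the setting of Theorem 1, or from the complete-data processes $N(t)=1\{T\le t,J=1\}$ and $Y(t)=1-N(t-)$. Then $\Sigma$ is positive definite.*

*Proof.* In both cases $E\{Y(u)|V\}=y(u,V)$ and $E\{dN(u)|V\}=y(u,V)\lambda(u|V)du$. Define
$$s^{(0)}(u)=E\,y_{1,\theta_*}(u),\qquad d^{(0)}(u)=E\big[y_{1,\theta_*}(u)\{\lambda(u|V_1)-\beta^\top D_1\}\big].$$
Define $s^{(1)}$ and $d^{(1)}$ in the same way with an extra factor $Q_1$. The equation $g_{\theta_*}=0$ says that $s^{(0)}d^{(1)}=s^{(1)}d^{(0)}$ almost everywhere. Thus $d^{(j)}=\lambda_*s^{(j)}$ for $j=0,1$, where $\lambda_*=d^{(0)}/s^{(0)}$ with $0/0=0$. The function $\lambda_*$ is integrable.

Fix $x\in\mathbb R^p$. Write $x^\top Lf=\langle\ell,f\rangle$ with $\ell\in\mathcal H$, and define the bounded function
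$$\alpha(u,V)=e^{\theta_*X_eu}\Big\langle\int_u^1\ell(t)dt,\;Qs^{(0)}(u)-s^{(1)}(u)\Big\rangle_{\mathcal Q}.$$
Integrating (8) over the second subject gives
$$x^\top\psi=\int_0^1\alpha(u,V)\big[dN(u)-Y(u)\{\lambda_*(u)+\beta^\top D\}du\big].$$
Suppose that this is zero almost surely. Given $V$, the jump time of $N$ has density $y\lambda$, and $\lambda>0$. Hence, for almost every $V$,
$$\alpha(t,V)=\int_0^t\alpha(u,V)\{\lambda_*(u)+\beta^\top D\}du$$
for almost all $t$ in the initial interval on which $y(t,V)>0$. Gronwall's inequality gives $\alpha=0$ almost everywhere on that interval. Therefore
$$x^\top=x^\top LB_{\theta_*}=E\int_0^1\alpha(u,V)y(u,V)D^\top du=0.\qquad∎$$

### 5.2 Additive hazards model for survival data

*Proof of Theorem 1.* The kernel (8) is bounded in $\mathcal W$, and under (6) its mean is $(A,B)$. Let $\chi_i=E(K_{ij}+K_{ji}|O_i)$ for $j\ne i$. Lemma 1 gives the first part of (18). Given $O_i$, $\hat\chi_i$ is an average of $n-1$ bounded i.i.d. terms with mean $\chi_i$. Thus $E\|\hat\chi_i-\chi_i\|^2_{\mathcal W}\lesssim1/n$, which gives the second part. Proposition 1 and Lemma 5 complete the proof. ∎

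For the remaining theorems we need a condition on censoring.

**Condition 3.** $G(t|V)=\exp\{-\int_0^t\lambda_c(u|V)du\}$ for $t\le1$. Both $G(1|V)$ and $S(1|V)$ are bounded away from zero.

Call $(\tilde F_1,\tilde S,\tilde\lambda_c)$ *admissible* if the following hold for a fixed constant $c_1$ and every $v$:

- $\tilde F_1(\cdot|v)$ is right-continuous, vanishes at zero, and has total variation at most $c_1$.
- $\tilde S\ge1/c_1$, $\tilde\lambda_c\ge0$ and $\int_0^1\tilde\lambda_c(t|v)dt\le c_1$.

Define
$$e_1(t,V)=\sup_{u\le t}\big(|\tilde F_1-F_1|+|\tilde S-S|\big)(u|V),\qquad e_2(t,V)=\int_0^t|\tilde\lambda_c-\lambda_c|(u|V)du.$$
Write $\bar e_j=\|e_j(1,\cdot)\|_2$. Let $N^\circ$ be the process (13) computed with the true functions.

**Condition 4.** In each half, the estimates are admissible with probability tending to one, $\bar e_1+\bar e_2=o_p(1)$, and $\bar e_1\bar e_2=o_p(n^{-1/2})$.

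**Lemma 6.** *Under Condition 3, for fixed admissible functions:*

*(a) $\tilde N$ and $N^\circ$ have total variation at most a constant, and $\|\tilde N-N^\circ\|_\infty\lesssim e_1(1,V)+e_2(1,V)$.*

*(b) $E\{N^\circ(t)|T,J,V\}=1\{T\le t,J=1\}$.*

*(c) $|E\{\tilde N(t)|V\}-F_1(t|V)|\lesssim e_1(t,V)\,e_2(t,V)$.*

*Proof.* Suppress $V$. Put $q(t,u)=\{F_1(t)-F_1(u)\}/S(u)$ and $dM^c=dN^c-Y\lambda_cdu$, and define $\tilde q$ and $\tilde M^c$ in the same way.

By Fubini's theorem, the integral in (13) is the integral over $(0,t]$, with respect to $\tilde F_1$, of the bounded function $u\mapsto\int_{[0,u)}d\tilde M^c/(\tilde S\tilde G)$. This bounds the variation of $\tilde N$, and the same argument applies to $N^\circ$. Further, $|\tilde q-q|\lesssim e_1$, $|\tilde G-G|\le e_2$, and $\tilde M^c-M^c$ has variation at most $e_2$. These bounds prove (a).

Given $(T,J,V)$, the first term of $N^\circ(t)$ has mean $1\{T\le t,J=1\}$, and the increments of $M^c$ have mean zero. This proves (b).

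For (c), let $\vartheta=G/\tilde G$, so that $\vartheta(0)=1$ and $\vartheta'=\vartheta(\tilde\lambda_c-\lambda_c)$. Then
$$E\{\tilde N(t)|V\}=\int_0^t\vartheta\,dF_1-\int_0^t\tilde q(t,u)S(u)\vartheta'(u)du.$$
By Fubini's theorem the first integral equals $F_1(t)+\int_0^tq(t,u)S(u)\vartheta'(u)du$. The bias is therefore
$$\int_0^t(q-\tilde q)(t,u)\,S(u)\,\vartheta(u)\,(\tilde\lambda_c-\lambda_c)(u)\,du,$$
which gives (c). ∎

**Proposition 2.** *Under (3) or (14) and Conditions 1–4, the conclusions of Theorem 1 hold for the estimator based on (13).*

*Proof.* Consider one half of the sample and condition on the other, on the event that the estimates are admissible. Let $\tilde K_{ij}$ and $K^\circ_{ij}$ be the kernels built from $\tilde N$ and $N^\circ$. The kernel is affine in each process and the subjects are independent, so
$$E(\tilde K_{12}|V_1,V_2)=K\big[E(\tilde N_1|V_1),\,E(\tilde N_2|V_2)\big].$$
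The same identity holds for $K^\circ$. Lemmas 2 and 6 now give
$$EK^\circ_{12}=(A,B),\qquad\|E(\tilde K_{12}-K_{12}^\circ)\|_{\mathcal W}\lesssim\bar e_1\bar e_2,\qquad E\|\tilde K_{12}-K^\circ_{12}\|^2_{\mathcal W}\lesssim\bar e_1^2+\bar e_2^2.$$
By Lemma 1, the averages of $\tilde K_{ij}$ and $K^\circ_{ij}$ over this half differ by
$$O_p\{\bar e_1\bar e_2+n^{-1/2}(\bar e_1+\bar e_2)\}=o_p(n^{-1/2}).$$
Apply Lemma 1 to $K^\circ$ and combine the two halves. This gives the first part of (18), with $\chi_i=E(K_{ij}^\circ+K_{ji}^\circ|O_i)$. The second part follows from the conditional bound $E\|\hat\chi_i-\chi_i\|_{\mathcal W}^2\lesssim\bar e_1^2+\bar e_2^2+1/n$. Thus Proposition 1 applies.

By Lemma 6(b), $E(\psi_i|T_i,J_i,V_i)$ is the complete-data influence function of Lemma 5. Its covariance matrix is positive definite, and hence so is $\Sigma$. ∎

We next bound the error of ordinary 2SRI with an inexact first stage. Let $\tilde Z=(D^\top,X_e-\tilde\mu(W))^\top$ and $\bar Z=\sum_iY_i\tilde Z_i/\sum_iY_i$. The sums run over $m\asymp n$ subjects that are independent of $\tilde\mu$. The fit of [6, 21] is
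$$\begin{aligned}
\tilde\gamma&=\tilde\Omega^{-1}\frac1m\sum_i\int_0^1(\tilde Z_i-\bar Z)dN_i,&\tilde\Omega&=\frac1m\sum_i\int_0^1Y_i(\tilde Z_i-\bar Z)^{\otimes2}du,\\
\tilde\Lambda_0(t)&=\int_0^t\frac{\sum_idN_i}{\sum_iY_i}-\tilde\gamma^\top\int_0^t\bar Z\,du,&\tilde S(t|V)&=\exp\{-\tilde\Lambda_0(t)-t\tilde\eta(V)\},
\end{aligned}\tag{22}$$
where $\tilde\eta(V)=\tilde\gamma^\top\tilde Z$. Write $\gamma=(\beta^\top,\rho_0)^\top$ and
$$\zeta(V)=\tilde\eta(V)-\gamma^\top Z=(\tilde\gamma-\gamma)^\top\tilde Z+\rho_0\{\mu(W)-\tilde\mu(W)\}.$$

**Lemma 7.** *Under the assumptions of Theorem 2, $(1-\tilde S,\tilde S,\tilde\lambda_c)$ is admissible with probability tending to one. Moreover, for $h=1$,*
$$|\tilde\gamma-\gamma|=O_p(r_n+n^{-1/2}),\qquad\sup_{t\le h}|\tilde\Lambda_0(t)-\Lambda_0(t)|=O_p\{hr_n+(h/n)^{1/2}\}.$$
*For $a>0$, the same statements hold uniformly over $\mathcal P_n(a,b)$, for any sequence $h\in(0,1]$.*

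*Proof.* The matrix $\operatorname{Cov}(Z)$ is nonsingular. In $\mathcal P_n(a,b)$ this is assumed. In Theorem 2, Condition 2 makes the covariance matrix of $(\mu(W),X_o)$ nonsingular, while $\Delta$ is uncorrelated with these variables and has positive variance.

Condition on $\tilde\mu$. There is a constant $c>0$ with $E\{Y(1)|V\}\ge c$. Since $Y_i(u)\ge Y_i(1)$,
$$x^\top\tilde\Omega x\ge\min_{z\in\mathbb R}\frac1m\sum_iY_i(1)(x^\top\tilde Z_i-z)^2\ge c\operatorname{Var}(x^\top\tilde Z)-O_p(n^{-1/2}),$$
uniformly over unit vectors $x$. Also $\operatorname{Cov}(\tilde Z)=\operatorname{Cov}(Z)+O(r_n)$, so $\tilde\Omega^{-1}=O_p(1)$.

Let $dM_i=dN_i-Y_i\lambda(u|V_i)du$ be the counting process martingale increments. Substitution in (22) gives
$$\tilde\gamma-\gamma=\tilde\Omega^{-1}\frac1m\sum_i\int_0^1(\tilde Z_i-\bar Z)\big\{dM_i+\rho_0Y_i\,(\tilde\mu-\mu)(W_i)\,du\big\}.$$
The martingale term is $O_p(n^{-1/2})$, because its integrand is bounded and predictable. The other term is $O_p(r_n)$ by Markov's inequality.

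With probability tending to one, $\sum_iY_i(1)\ge cm/2$. On this event,
$$\tilde\Lambda_0(t)-\Lambda_0(t)=\int_0^t1\Big\{\sum_iY_i\ge\frac{cm}2\Big\}\frac{\sum_idM_i}{\sum_iY_i}-\int_0^t\frac{\sum_iY_i\zeta(V_i)}{\sum_iY_i}du.$$
By Doob's inequality, the supremum of the first term over $t\le h$ has second moment $\lesssim m^{-1}E\int_0^h\lambda(u|V)du$. This is $\lesssim h/n$ in both cases of the lemma. The second term is $O_p\{h(r_n+n^{-1/2})\}$, uniformly over $t\le h$.

On the same event, the variation of $\tilde\Lambda_0$ is $\lesssim1+|\tilde\gamma|$, which gives admissibility. Over $\mathcal P_n(a,b)$, all constants depend only on $c_0$ and $p$. ∎

*Proof of Theorem 2.* Lemma 7 gives $\bar e_1=O_p(r_n+n^{-1/2})$, and $\bar e_2=s_n$. Thus Condition 4 holds, and Proposition 2 applies. ∎

**Lemma 8.** *Assume Condition 3, with $V$ bounded and $\lambda_c\le c_0$. Partition a box containing the range of $(t,V)$ into $k_n=o(n)$ rectangles whose diameters tend to zero. On each rectangle, let $\tilde\lambda_c$ be the number of censorings divided by the time at risk, truncated at $c_0$, with $0/0=0$. Then $s_n=o_p(1)$.*

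*Proof.* Let $\nu(dt,dv)=P(T^*\ge t|V=v)\,dt\,P(dv)$. For a rectangle $I$, let $\lambda_I$ be the $\nu$-average of $\lambda_c$ over $I$. Let $\hat N_I$ and $\hat Y_I$ be the number of censorings and the time at risk in $I$, averaged over subjects. On $I$,
$$\nu(I)|\tilde\lambda_c-\lambda_I|\le|\hat N_I-\lambda_I\hat Y_I|+c_0|\hat Y_I-\nu(I)|.$$
Both differences on the right have mean zero and variance $\lesssim\nu(I)/n$. The sum over $I$ therefore has expectation $\lesssim(k_n/n)^{1/2}$.

The cell averages $\lambda_I$ converge to $\lambda_c$ in $L^1(\nu)$, because continuous functions are dense in that space. Hence $\tilde\lambda_c\to\lambda_c$ in $L^1(\nu)$, in probability. The density of $\nu$ with respect to $dt\,P(dv)$ is bounded below and both hazards are bounded, so $s_n=o_p(1)$. ∎

*Proof of Theorem 3(i).* All $O_p$ terms below are uniform over $\mathcal P_n(a,b)$. Let
$$h=\min\{1,\;n^{-(1-2a-2b)/3}\}.$$
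Then $(nh)^{-1/2}=\varepsilon_n$ and $hn^{-a-b}\le\varepsilon_n$. Because $a>0$ or $b<1/2$, we have $h(n^{-a}+n^{-1/2})\le2n^{-c}$ for some $c>0$. Fix an integer $d\ge1/(2c)$. Let $\sigma_1,\dots,\sigma_d$ solve the Vandermonde system
$$\sum_{j=1}^d\sigma_j(j/d)^k=1\{k=1\},\qquad k=1,\dots,d.$$

If $a>0$, compute (22) from the first half of the sample. If $a=0$, take $\tilde\eta=0$ and $\tilde S=1$. In both cases let $\zeta=\tilde\eta-\gamma^\top Z$ and $\tilde F_1=1-\tilde S$. By Lemma 7, or directly when $a=0$,
$$\|\zeta\|_\infty=O_p(n^{-a}+n^{-1/2}),\qquad\|e_1(h,\cdot)\|_\infty=O_p\{hn^{-a}+(h/n)^{1/2}\}.$$
With probability tending to one, the estimates are admissible and $\tilde\eta$ is bounded by a constant. We work on this event.

For the second half of the sample, let $U_i(t)=e^{t\tilde\eta(V_i)}\{1-\tilde N_i(t)\}$. Write $\bar U$ and $\widehat{\operatorname{Cov}}$ for empirical means and covariances over that half. Define $\hat f(t)=\widehat{\operatorname{Cov}}\{W,U(t)\}/\bar U(t)$ and
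$$\check\beta=\widehat{\operatorname{Cov}}(W,D)^{-1}\Big[\widehat{\operatorname{Cov}}\{W,\tilde\eta(V)\}-\frac1h\sum_{j=1}^d\sigma_j\hat f(jh/d)\Big].\tag{23}$$

Condition on the first half, and put $f(t)=\operatorname{Cov}(W,e^{t\zeta})/Ee^{t\zeta}$. Then $f(0)=0$. Since $\operatorname{Cov}(W,\Delta)=0$,
$$f'(0)=\operatorname{Cov}(W,\zeta)=\operatorname{Cov}\{W,\tilde\eta(V)\}-\operatorname{Cov}(W,D)\beta.\tag{24}$$
The derivative $f^{(d+1)}(t)$ is the joint cumulant of $W$ and $d+1$ copies of $\zeta$, under the law tilted by $e^{t\zeta}$. It is therefore bounded by a constant times $\|\zeta\|_\infty^{d+1}$. Taylor's theorem gives
$$\Big|\frac1h\sum_{j=1}^d\sigma_jf(jh/d)-f'(0)\Big|\lesssim h^d\|\zeta\|_\infty^{d+1}=O_p(n^{-1/2}).\tag{25}$$

It remains to compare $\hat f$ with $f$ at the $d$ points $t=jh/d$. We have $e_2(h,V)\le hn^{-b}$, so Lemma 6(c) gives, uniformly in $V$,
$$E\{U(t)|V\}-e^{-\Lambda_0(t)}e^{t\zeta(V)}=O_p\{h^2n^{-a-b}+(h/n)^{1/2}\}=O_p(h\varepsilon_n).$$
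The variable $U(t)$ is bounded. Also $|U(t)-1|\lesssim h$ on the event $T^*>h$, whose complement has probability $\lesssim h$. Hence $E\{U(t)-1\}^2\lesssim h$.

By Chebyshev's inequality, $\bar U(t)$ and $\widehat{\operatorname{Cov}}\{W,U(t)\}=\widehat{\operatorname{Cov}}\{W,U(t)-1\}$ differ from their population values by $O_p\{(h/n)^{1/2}\}=O_p(h\varepsilon_n)$. The quantity $e^{-\Lambda_0(t)}Ee^{t\zeta}$ is bounded away from zero, and the factor $e^{-\Lambda_0(t)}$ cancels in the ratio. Thus
$$\hat f(t)-f(t)=O_p(h\varepsilon_n).$$
The other two covariances in (23) have errors $O_p(n^{-1/2})$. Together with (24) and (25), this gives $\check\beta-\beta=O_p(\varepsilon_n)$. ∎

*Proof of Theorem 3(ii).* We compare two mixtures over random signs, as in [17, 22]. The censoring hazards are chosen so that the observed hazards in the two mixtures agree after time $h$.

*The laws.* Let $X_I=\pm1$ with equal probabilities, and let $X_o$ be independent of $X_I$ and uniform on $[0,1]^{p-1}$. Take $\tilde\mu=1/2+X_I/4$ and $\tilde\lambda_c=1$. Subjects still at risk at time 1 are censored then.

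Suppose first that $a+b<1/2$. With $h$ as above, set
$$r=\frac{n^{-a}}{16},\qquad s=n^{-b},\qquad\tau=\frac{rsh}{12}=\frac{\varepsilon_n}{192},\qquad\varrho_j=1+j\tau\quad(j=0,1).$$
Divide the range of the first coordinate of $X_o$ into $n^3$ equal intervals. Let $\omega=\omega(X_o)\in\{-1,1\}$ be constant on each. Given $W$, let $X_e$ be Bernoulli with mean $\mu=\tilde\mu+r\omega$. Under hypothesis $j$, let
$$\lambda(t|V)=3-\varrho_j\mu(W)=3-\varrho_jX_e+\varrho_j\Delta.$$
This is model (1)–(2) with $\epsilon=0$, $\beta_e=-\varrho_j$, $\beta_o=0$ and $\rho_0=\varrho_j$.

To define censoring, let $m=r/\tilde\mu$ if $X_e=1$ and $m=-r/(1-\tilde\mu)$ if $X_e=0$. Then $|m|\le1/4$. Define the following functions of $t$ and $(X_e,X_I)$:
$$m_0(t)=\tanh(\operatorname{artanh}m+rt),\qquad m_1(t)=m_0(t)-\frac{\tau}{r\varrho_1}\{\tilde\mu+rm_0(t)\}\min(t/h,1),$$
$$\kappa_j(t)=\varrho_jr-\frac{m_j'(t)}{1-m_j(t)^2}.$$
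Under hypothesis $j$, let $C$ be independent of $T$ given $V$, with hazard
$$\lambda_c(t|V)=1+\kappa_j(t)\{\omega-m_j(t)\}.$$

*Membership in $\mathcal P_n(a,b)$.* We have $\kappa_0=0$, $|m_0|\le1/3$ and $|m_0'|\le r$. Further,
$$|m_1-m_0|\le\frac\tau r\le\frac s{12},\qquad|m_1'-m_0'|\le\frac{2\tau}{rh}=\frac s6.$$
In particular $|m_1|\le1/2$. On $[-1/2,1/2]$, the function $(1-x^2)^{-1}$ is at most $4/3$ and has Lipschitz constant $16/9$. Hence
$$|\kappa_1|=|\kappa_1-\kappa_0|\le\tau r+\frac43\cdot\frac s6+r\cdot\frac{16}9\cdot\frac s{12}\le\frac s3.$$
Thus $|\lambda_c-1|\le s/2$, and $\lambda_c$ is a valid hazard.

The matrix $\operatorname{Cov}(W,D)$ is bounded and block triangular, with diagonal blocks $1/4$ and $I/12$. Also $E\Delta^2\ge1/7$, so
$$\operatorname{Var}(x_1X_e+x_2^\top X_o+x_3\Delta)\ge\Big(\frac1{16}-r^2\Big)x_1^2+\frac{|x_2|^2}{24}+\frac{(x_1+x_3)^2}7.$$
All these laws therefore belong to $\mathcal P_n(a,b)$ when $c_0$ is large enough.

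*The law of one observation.* Draw the signs independently and uniformly, and let $\bar P_j$ be the resulting law of one observation. The distribution of $V$ is the same for $j=0,1$, and Bayes' formula gives $E(\omega|V)=m$. As a function of $\omega$, the probability of being at risk at time $t$ is proportional to
$$\exp\Big\{\omega\int_0^t(\varrho_jr-\kappa_j(u))du\Big\}=\exp\big[\omega\{\operatorname{artanh}m_j(t)-\operatorname{artanh}m\}\big].$$
It follows that $E(\omega|V,T^*\ge t)=m_j(t)$. Under $\bar P_j$, the cause-specific hazard of censoring given $V$ is therefore exactly 1. The cause-specific hazard of failure is
$$\alpha_j(t)=3-\varrho_j\{\tilde\mu+rm_j(t)\}\ge1.$$
By the definition of $m_1$,
$$\alpha_0(t)-\alpha_1(t)=\tau\{1-\min(t/h,1)\}\{\tilde\mu+rm_0(t)\}.$$
This is at most $\tau$ in absolute value and vanishes for $t\ge h$. The Kullback–Leibler divergence thus satisfies
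$$\operatorname{KL}(\bar P_0,\bar P_1)=E_0\int_0^1Y\Big(\alpha_0\log\frac{\alpha_0}{\alpha_1}-\alpha_0+\alpha_1\Big)dt\le E_0\int_0^1\frac{(\alpha_0-\alpha_1)^2}{\alpha_1}dt\le\tau^2h=\frac1{192^2n}.$$
By Pinsker's inequality, $\bar P_0^{\otimes n}$ and $\bar P_1^{\otimes n}$ are within total variation distance $1/192$.

*The law of the sample.* Given covariates that fall in distinct intervals, the subjects have independent signs. Two subjects share an interval with probability at most $\binom n2/n^3\le1/(2n)$. The mixture law of the sample under hypothesis $j$ is therefore within total variation distance $1/(2n)$ of $\bar P_j^{\otimes n}$. The two mixtures are within $1/192+1/n\le1/2$ of each other.

Their values of $\beta_e$ differ by $\tau$. Hence any estimator has error at least $\tau/2$ with probability at least $1/4$ under one of the mixtures, and so under one of its component laws.

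If $a+b\ge1/2$, take $\mu=\tilde\mu$, $\lambda_c=1$ and $\tau=n^{-1/2}/192$, with failure hazards $3-\varrho_j\mu$ as before. The divergence for one observation is at most $\tau^2$, and the same testing argument applies. ∎

### 5.3 Competing risks

**Condition 5.** Uniformly over $t\le1$ and $v$ in the support of $V$,
$$\frac{G(t|v)}{\hat G(t|v)}-1=\frac1n\sum_{l=1}^n\xi_l(t,v)+o_p(n^{-1/2})=O_p(n^{-1/2}).$$
Here $\xi_l(t,v)=\xi(t,v;O_l)$ is uniformly bounded, and $E\{\xi_l(t,v)|T_l,J_l,V_l\}=0$. The estimates $\hat\xi_l$ satisfy $n^{-1}\sum_l\|\hat\xi_l-\xi_l\|_\infty^2=o_p(1)$.

For the Kaplan–Meier estimator, this is the standard expansion used in [6, 23], with
$$\xi_l(t,v)=\int_{[0,t)}\frac{dM_l^c(u)}{P(T^*\ge u)}$$
and $\hat\xi_l$ its empirical version. For a Cox model fitted on $[0,1]$, with bounded covariates and nonsingular information, it is the expansion of Andersen and Gill [24]. In both cases $\xi_l$ is an integral against the censoring martingale, which gives the conditional mean property.

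*Proof of Theorem 4.* Let $K_{ij}$ now denote the kernel built from $N_i^w(t)=N_i(t)/G(T_i^*\wedge1|V_i)$. Since $E\{N_i^w(t)|T_i,J_i,V_i\}=1\{T_i\le t,J_i=1\}$, its mean is $(A,B)$.

We have $\hat N_i=(1+z_i)N_i^w$, where $z_i$ is the value of $G/\hat G-1$ at $(T_i^*\wedge1,V_i)$. By Condition 5, $\max_i|z_i|=O_p(n^{-1/2})$. Let $\ell_{ij}$ be $K_{ij}+K_{ji}$ minus the same quantity with $N_i^w$ replaced by zero. The kernel is affine in each process, with bounded coefficients by Lemma 2. Hence, in $\mathcal W$,
$$(\hat A,\hat B)=\frac1{n(n-1)}\sum_{i\ne j}(K_{ij}+z_i\ell_{ij})+O_p(n^{-1}).$$

Insert the expansion of $z_i$ from Condition 5. The terms with $l\in\{i,j\}$ contribute $O(n^{-1})$. Up to $o_p(n^{-1/2})$, the average of $z_i\ell_{ij}$ is therefore a U-statistic of order three with the bounded kernel $\xi_l(T_i^*\wedge1,V_i)\ell_{ij}$. This kernel has mean zero given $(O_i,O_j)$. Lemma 1 gives the first part of (18), with
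$$\chi_l=E(K_{lj}+K_{jl}|O_l)+E\{\xi_l(T_i^*\wedge1,V_i)\ell_{ij}\,|\,O_l\},$$
where $i,j,l$ are distinct.

For the second part of (18), replace $\hat G$ and $\hat\xi$ in (15) by $G$ and $\xi$. By Lemma 2 and Condition 5, the mean square change over $l$ is $o_p(1)$. Given $O_l$, the resulting expression is, up to $O(n^{-1})$, the sum of an average and a U-statistic of order two. Both have bounded kernels, and their conditional means add to $\chi_l$. By Lemma 1 the mean squared error is $O(n^{-1})$. Thus Proposition 1 applies.

Finally, the second term of $\chi_l$ has mean zero given $(T_l,J_l,V_l)$. Hence $E(\psi_l|T_l,J_l,V_l)$ is the complete-data influence function, and Lemma 5 shows that $\Sigma$ is positive definite. ∎

*Proof of Theorem 5.* This is Proposition 2 under model (14). ∎
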